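# MULTIPLICATIVE CENSORING: MINIMAX ESTIMATION IN WASSERSTEIN DISTANCE BY A MAX–MIN APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime is observed only after multiplication by an independent uniform variable. We determine how well its distribution can be estimated in the Wasserstein distance $W_p$, $1\le p<\infty$, with neither smoothness nor bounded support assumed. Over all lifetimes with survival function at most $T$, and for every sample size $n$, the minimax value of $\mathbf E W_p^p$ agrees, up to constants depending only on $p$, with
$$\int_0^\infty x^{p-1}\min\{T(x),\,T(x)^{1-\gamma}n^{-\gamma}\}\,dx,\qquad \gamma=\min(p/3,1/2).$$
The non-parametric maximum likelihood estimator attains this order for all $p$ and $T$ at once. For $p\ge3/2$, uncensored data would improve only the constant. We also find the minimax order for renewal waiting times that are bounded away from zero and obey a Pareto tail bound. Finally, we treat deconvolution on the line under a tail condition, with a known error whose characteristic function is of order $|\omega|^{-\beta}$, $\beta>1/2$, and has correspondingly decaying derivatives. The minimax order is $n^{-p/(2\beta+1)}+n^{-1/2}$. For such errors this closes the gap left for $p>1$ by Dedecker, Fischer and Michel.

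**Key words.** Multiplicative censoring; deconvolution; Wasserstein distance; minimax rate; Grenander estimator; forward recurrence time

**AMS subject classifications.** Primary, 62G05; Secondary, 62C20, 62G20, 62N02

## 1. Introduction.

Let $X>0$ have distribution function $F$, and let $U$ be uniform on $(0,1)$ and independent of $X$. Under multiplicative censoring [21] we are given independent copies $Y_1,\dots,Y_n$ of $Y=XU$ and wish to recover $F$. The observations have the decreasing density
$$g(y)=\int_{(y,\infty)}\frac{dF(x)}{x}.\tag{1.1}$$
On the logarithmic scale this is deconvolution of an exponential error. The model also describes a stationary renewal process. If the waiting times have distribution function $F_0=1-S_0$ and mean $\mu_0$, the time to the next event has density
$$g(y)=S_0(y)/\mu_0,\tag{1.2}$$
which is (1.1) with $F$ the length-biased version of $F_0$.

Andersen and Hansen [1] assumed that $F$ has a density on $(0,1)$, computed the singular value decomposition of the operator in (1.1), and truncated the resulting Bessel series. They asked for a matching lower bound and for a treatment of unbounded support. Their study also shows two practical difficulties: the estimate can be negative, and cross-validation may fail to single out a truncation point. Minimax theory on the half-line has since been developed by Laguerre and Mellin methods [2, 3, 6], for densities in smoothness classes. But times between prescriptions, the application behind [1], may cluster at a few values. One would like to know how well an arbitrary distribution can be recovered, and by which estimator.

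A natural loss for this question is
$$W_p^p(\hat F,F)=\int_0^1|\hat F^{-1}(w)-F^{-1}(w)|^p\,dw,\qquad 1\le p<\infty.\tag{1.3}$$
Its behaviour for uncensored samples is well understood [5, 13], as is deconvolution with supersmooth errors [10]. The ordinary smooth case, where the characteristic function of the error decays like $|\omega|^{-\beta}$, has remained incomplete. For $\beta>1/2$ and under a tail condition, Dedecker, Fischer and Michel [9] placed the minimax value of $\mathbf EW_p^p$ between constant multiples of
$$n^{-p/(2\beta+1)}+n^{-1/2}\qquad\text{and}\qquad n^{-p/(2p+2\beta-1)}.\tag{1.4}$$
These agree only for $p=1$. The case $p>1$ was left open in [9], where the upper bound was expected to be the right one. Other upper bounds are given in [7, 14], and the later sharp results known to us concern $p=1$ [17, 18]. For an exponential error and $p=2$, (1.4) allows anything from $n^{-1/2}$ to $n^{-2/5}$.

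We prove three results. Throughout,
$$\gamma=\min\Big(\frac p3,\frac12\Big),\qquad \psi_n(t)=\min\{t,\,t^{1-\gamma}n^{-\gamma}\},\qquad R_n(T)=\int_0^\infty x^{p-1}\psi_n(T(x))\,dx.$$

1. Let $T$ be any survival function on $(0,\infty)$. Under multiplicative censoring, the minimax risk over $\{F:1-F\le T\}$ is $R_n(T)$, up to constants depending only on $p$. The non-parametric maximum likelihood estimator (NPMLE) attains this order. For $p\ge3/2$ the order is the same without censoring (Theorem 5.1).
2. For waiting times that are at least $1$ and satisfy $S_0(x)\le(2/x)^q$, $q>p$, we find the minimax order for estimating $F_0$ from (1.2). When $1-p/q<\gamma$, it is faster than anything attainable from $n$ complete waiting times (Theorem 5.3).
3. In deconvolution with a tail condition of the kind used in [9], and with errors satisfying the regularity condition (3.7) for some $\beta>1/2$, the *lower* bound in (1.4) is the minimax order for every $p$ (Theorem 5.4). One estimator, with no bandwidth, attains it. Condition (3.7) is stronger than the assumption in [9], but it covers gamma, Laplace and log-beta errors.

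The idea is that mass is displaced by a distance $2\delta$ only where the estimate at $s-\delta$ overtakes the truth at $s+\delta$, or conversely. For an estimator of max–min form, this event is governed by the noise in a window of width $\delta$. An estimator with a fixed cutoff carries the noise of its finest resolution at every $\delta$. At the critical exponent $p=\beta+1/2$ all widths appear to contribute equally, which suggests a factor $\log n$. Lemma 2.2 shows that this factor does not occur.

Several ingredients are borrowed. Writing $W_p^p$ through such crossings is in the spirit of [5, Section 2]. One-sided bounds from max–min formulas are standard in isotonic estimation [4, 22], and for $p=1$ our bound for the NPMLE is close to Birgé's $L^1$ bound [4]. Isotonic deconvolution estimators for error densities with a jump appear in [11], and monotone rearrangement is treated in [8].

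Section 2 reduces the Wasserstein risk to pointwise bounds. Section 3 constructs the estimators, and Section 4 bounds their risks. Section 5 gives the lower bounds and the main theorems. Section 6 lists some open questions.

## 2. General theory.

We write $x_+=\max(x,0)$, $|E|$ for Lebesgue measure, and $\|Z\|_2=(\mathbf EZ^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$, unless more is announced.

Let $F$ be a distribution function on $\mathbb R$, and let $\tilde F:\mathbb R\to[0,1]$ be measurable but not necessarily monotone. Let $\nu_p$ be the probability measure on $[0,1]$ with $\nu_p([0,h])=h^{p-1}$, so that $\nu_1$ is the unit mass at $0$. Define
$$\begin{aligned}D(s,\delta)&=\big(\tilde F(s-\delta)-F(s+\delta)\big)_++\big(F(s-\delta)-\tilde F(s+\delta)\big)_+,\\ L_p(s)&=\int D(s,\delta)\,\nu_p(d\delta).\end{aligned}\tag{2.1}$$
Restricting the integral to $\delta\le x/4$ shows that
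$$\int(x-2\delta)_+\,\nu_p(d\delta)\ge\frac x2\Big(\frac x4\Big)^{p-1},\qquad 0\le x\le4.\tag{2.2}$$

We first bound $W_p^p$ by $L_p$ in two situations. Suppose that $F$ and $\hat F$ are distribution functions on $(0,\infty)$, and form $L_p$ from $s\mapsto F(e^s)$ and $s\mapsto\hat F(e^s)$. For real $x<y$,
$$(e^y-e^x)^p\lesssim\iint e^{ps}\,\mathbf 1(x+\delta<s<y-\delta)\,ds\,\nu_p(d\delta).$$
If $y-x\le4$ this follows from (2.2). Otherwise the integral over $s$ is at least $e^{p(y-2)}$. Take $e^x$ and $e^y$ to be the smaller and the larger of $\hat F^{-1}(w)$ and $F^{-1}(w)$. If $\hat F^{-1}(w)$ is the smaller, the indicator forces $F(e^{s+\delta})<w\le\hat F(e^{s-\delta})$. In the other case the roles are exchanged. Integrating over $w$ gives
$$W_p^p(\hat F,F)\lesssim\int e^{ps}L_p(s)\,ds.\tag{2.3}$$

Next let $F$ and $\tilde F$ be as in (2.1). The *rearrangement* $\check F$ of $\tilde F$ is the distribution with quantile function
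$$Q(w)=|\{t\ge0:\tilde F(t)\le w\}|-|\{t<0:\tilde F(t)>w\}|.$$
This is nondecreasing in $w$. If it is not finite for almost all $w$, we let $\check F$ be the unit mass at $0$. Put $x_w=\sup\{t:F(t)\le w\}$. Then $|Q(w)-x_w|\le|E_w|+|E'_w|$, where
$$E_w=\{t:F(t)\le w<\tilde F(t)\},\qquad E'_w=\{t:\tilde F(t)\le w<F(t)\}.$$
Since $E_w\subset(-\infty,x_w]$, the set $E_{w,\delta}=\{t:F(t+2\delta)\le w<\tilde F(t)\}$ has measure at least $|E_w|-2\delta$. If $|E_w|\le4$, (2.2) gives
$$|E_w|^p\lesssim\int|E_{w,\delta}|\,\nu_p(d\delta).$$
If $|E_w|>4$, then
$$|E_w|^p\lesssim|E_{w,1}|^p\lesssim\int_{E_{w,1}}|t|^{p-1}dt,$$
because among sets of given measure the last integral is smallest for a centred interval. The set $E'_w$ is treated symmetrically. Integration over $w$ yields
$$W_p^p(\check F,F)\lesssim\int L_p(s)\,ds+\int(1+|s|)^{p-1}D(s,1)\,ds,\tag{2.4}$$
and $Q$ is finite almost everywhere when the right side is finite. We have shown the following.

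**Lemma 2.1.** *Inequality (2.3) holds for all distribution functions $F,\hat F$ on $(0,\infty)$. Inequality (2.4) holds for every distribution function $F$ on $\mathbb R$ and every measurable $\tilde F:\mathbb R\to[0,1]$.*

Now let $\tilde F$ be random and fix $s$. We bound $\mathbf EL_p(s)$ under the assumption that, for some $a\ge0$ and $b>0$,
$$\begin{aligned}\big\|(\tilde F(s-\delta)-F(s+\eta))_+\big\|_2&\le a(\delta+\eta)^{-b},\\ \big\|(F(s-\eta)-\tilde F(s+\delta))_+\big\|_2&\le a(\delta+\eta)^{-b},\end{aligned}\tag{2.5}$$
for all $\delta,\eta\in[0,1]$ with $\delta+\eta>0$. By reflection it is enough to consider the first term of $D$. We may take $a>0$. Put
$$e(\delta)=\mathbf E\big(\tilde F(s-\delta)-F(s+\delta)\big)_+,\qquad \Delta(\eta)=F(s+\eta)-F(s).$$
Then, for $\eta\in(0,1]$,
$$e(\delta)\le\Delta(\eta)+a\eta^{-b},\qquad e(\delta)\le a\delta^{-b},\qquad e(\delta)\le\frac{a^2\delta^{-2b}}{4\Delta(\delta)}.\tag{2.6}$$
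The first two bounds are immediate from (2.5). For the third, apply $(z-c)_+\le z_+^2/(4c)$ with $z=\tilde F(s-\delta)-F(s)$ and $c=\Delta(\delta)$, and use (2.5) with $\eta=0$.

Suppose $p<b+1$, and let $h\in(0,1]$. Use the first bound with $\eta=h$ for $\delta\le h$, and the second for $\delta>h$. This gives
$$\int e\,d\nu_p\le h^{p-1}\Delta(h)+Cah^{p-1-b}.$$

Suppose $p=b+1$. We split the integral at a width that depends on $s$ and $F$, namely
$$\eta_*=\sup\{\eta\in(0,1]:\Delta(\eta)\le a\eta^{-b}\}>0.$$
Letting $\eta\uparrow\eta_*$ in the first bound gives $e(\delta)\le2a\eta_*^{-b}$ for all $\delta$. For $\delta>\eta_*$, monotonicity of $\Delta$ gives $\Delta(\delta)\ge a\eta_*^{-b}$, so the third bound gives $e(\delta)\le a\eta_*^{b}\delta^{-2b}/4$. Hence
$$\int e\,d\nu_{b+1}\le2a+\frac{a\eta_*^b}{4}\int_{\eta_*}^1b\,\delta^{-b-1}d\delta\le\frac{9a}4.$$
For $p>b+1$ we have $\nu_p\le b^{-1}(p-1)\nu_{b+1}$. This proves the main lemma.

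**Lemma 2.2.** *Assume (2.5). There is a constant $C$, depending only on $p$ and $b$, such that $\mathbf EL_p(s)\le Ca$ if $p\ge b+1$. If $1\le p<b+1$, then for every $h\in(0,1]$,*
$$\mathbf EL_p(s)\le h^{p-1}\{F(s+h)-F(s-h)\}+Cah^{p-1-b}.$$

*Remark 2.1.* The position of the threshold can be guessed from [1], although we do not use this. The singular values there are of order $1/j$, so the $j$th estimated coefficient has error of order $jn^{-1/2}$. Rio's inequality [16] controls $W_p^p$ by test functions of smoothness $p$, which discount that coefficient by $j^{-p}$. The series $\sum j^{2-2p}$ converges exactly when $p>3/2$. Monotonicity is what lets us include $p=3/2$.

## 3. Construction of the estimators.

### 3.1. Estimation based on the concave majorant.

Consider model (1.1). Let $G$ be the distribution function of $Y$ and $G_n$ its empirical counterpart, and write $G(u,v]$ and $G_n(u,v]$ for their increments. Let $\hat G$ be the least concave majorant of $G_n$ on $[0,\infty)$, with right derivative $\hat g$. The NPMLE of $F$ is [15, 21]
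$$\hat F_n(x)=\hat G(x)-x\hat g(x).$$
Put $S=1-F$, $\hat S_n=1-\hat F_n$, $\bar G=1-G$ and $\bar G_n=1-G_n$. From (1.1),
$$S(x)=\bar G(x)+xg(x).\tag{3.1}$$

Fix $0<u<t<v$. The line $x\mapsto\hat F_n(t)+x\hat g(t)$ lies above $G_n$ and meets it at points $u_0\le t<v_0$. The chords of $G_n$ over $[u_0,v]$ and $[u,v_0]$ have slopes
$$\sigma_-=\frac{G_n(u_0,v]}{v-u_0},\qquad\sigma_+=\frac{G_n(u,v_0]}{v_0-u}.$$
Comparing their slopes and intercepts with those of the line, we get
$$\sigma_-\le\hat g(t)\le\sigma_+,\qquad \bar G_n(v)+v\sigma_-\le\hat S_n(t)\le\bar G_n(u)+u\sigma_+.\tag{3.2}$$

If $U_n$ is the empirical distribution function of $n$ uniform variables, then $U_n(z)/z$ is a reverse martingale. By Doob's inequality,
$$\rho(z_0)=\sup_{z_0\le z\le1}|U_n(z)/z-1|\quad\text{satisfies}\quad\|\rho(z_0)\|_2\le2(nz_0)^{-1/2}.$$
We set $\rho(z_0)=0$ for $z_0>1$.

The process $x\mapsto G_n(x,v]$ can be represented as $U_n(G(x,v])$. Since $g$ decreases, $G(u_0,v]\ge g(v)(v-u_0)$. Therefore
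$$\sigma_-\ge g(v)\{1-\rho(g(v)(v-t))\}.$$
Similarly, represent $x\mapsto G_n(u,x]$ by another uniform sample and use $G(u,v_0]\le g(u)(v_0-u)$. This gives
$$\sigma_+\le g(u)\{1+\rho(g(u)(t-u))\}.$$
Thus $\sigma_-\ge g(v)-\xi_-$ and $\sigma_+\le g(u)+\xi_+$, where $\xi_\pm\ge0$ and
$$\|\xi_-\|_2\le2\sqrt{\frac{g(v)}{n(v-t)}},\qquad\|\xi_+\|_2\le2\sqrt{\frac{g(u)}{n(t-u)}}.\tag{3.3}$$
If $g(v)$ or $g(u)$ vanishes, the corresponding statement holds with $\xi_\pm=0$.

By (3.1), $xg(x)\le S(x)$ and $\operatorname{Var}\bar G_n(x)\le S(x)/n$. Also $\sigma_+\le\bar G_n(u)/(t-u)$, which we use with $u=t/2$. Combining these facts with (3.2) and (3.3) gives the bounds we need.

**Lemma 3.1.** *For every $F$ on $(0,\infty)$ and $0<u<t<v$,*
$$\big\|(S(v)-\hat S_n(t))_+\big\|_2\le3\sqrt{\frac{S(v)}{n(1-t/v)}},\qquad\big\|(\hat S_n(t)-S(u))_+\big\|_2\le3\sqrt{\frac{S(u)}{n(1-u/t)}},\tag{3.4}$$
$$\mathbf E\hat S_n(t)\le2S(t/2),\qquad\mathbf E\hat g(t)\le2\bar G(t/2)/t.\tag{3.5}$$

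For the renewal model (1.2), let $q>p$, and let $\mathcal W_q$ consist of the distributions $F_0$ on $[1,\infty)$ with $S_0(x)\le(2/x)^q$. Then $1\le\mu_0\le B:=2q/(q-1)$ and $G(1)=1/\mu_0$. We estimate $F_0$ by $\hat F_0=1-\hat S_0$, where $\hat S_0(t)=1$ for $t<1$ and
$$\hat S_0(t)=\min\{1,\hat g(t)/\hat c\},\quad t\ge1,\qquad\hat c=\max\{G_n(1),1/B\}.\tag{3.6}$$

### 3.2. Estimation based on smooth windows.

Now let $Y=X+\varepsilon$. Here $X$ has distribution function $F$ on $\mathbb R$, and $\varepsilon$ is independent of $X$ with known characteristic function $\varphi$. We assume that, for some $\beta>1/2$ and positive constants $c,C_0,C_1,\dots$,
$$|\varphi(\omega)|\ge c(1+|\omega|)^{-\beta},\qquad|\varphi^{(j)}(\omega)|\le C_j(1+|\omega|)^{-\beta-j},\quad j\ge0.\tag{3.7}$$
Examples are the gamma law with shape $\beta$, the Laplace law ($\beta=2$), and the logarithm of a $\mathrm{Beta}(\alpha,\beta)$ variable. Under (3.7), $\varepsilon$ has all moments, and $r=1/\varphi$ satisfies
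$$|r^{(j)}(\omega)|\le C'_j(1+|\omega|)^{\beta-j}.\tag{3.8}$$
Fix an infinitely differentiable probability density $\kappa$ with compact support in $(0,1)$, and put $\hat\kappa(\omega)=\int e^{-i\omega x}\kappa(x)dx$. In this model, constants may also depend on $\kappa$ and on the law of $\varepsilon$.

For a Schwartz function $\vartheta$ and $0<\ell\le4$, define
$$k_\ell^\vartheta(z)=\frac1{2\pi}\int e^{i\omega z}\vartheta(\ell\omega)r(\omega)\,d\omega,\qquad\Psi_\ell^\vartheta(z)=\int_z^\infty k_\ell^\vartheta(x)\,dx.$$
Since $\mathbf Ek_\ell^{\hat\kappa}(z+\varepsilon)=\kappa(z/\ell)/\ell$, the statistic
$$A_n(u,v)=\frac1n\sum_{i=1}^n\Psi_{v-u}^{\hat\kappa}(Y_i-u),\qquad u<v\le u+4,$$
satisfies
$$\mathbf EA_n(u,v)=\int F(u+(v-u)x)\,\kappa(x)\,dx\in[F(u),F(v)].\tag{3.9}$$
Let $\tilde F_n(t)$ be the point of $[0,1]$ nearest to
$$\sup_{t-2\le u<t}\ \inf_{t<v\le t+2}A_n(u,v).\tag{3.10}$$
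Our estimator is the rearrangement $\check F_n$ of $\tilde F_n$. It involves neither $p$ nor a bandwidth.

To verify (2.5) we first need a kernel estimate of a standard type; compare [19, Chapter VI]. Fix an integer $d>p$. Then
$$|k_\ell^\vartheta(z)|\lesssim(\ell+|z|)^{-\beta-1}(1+|z|)^{-d},\tag{3.11}$$
with a constant depending on $\vartheta$. Indeed, $\vartheta(\ell\omega)r(\omega)$ satisfies (3.8) uniformly in $\ell$, and its $L^1$ norm is $O(\ell^{-\beta-1})$. The latter settles $|z|\le\ell$. For $|z|\ge1$, integrate by parts $j>d+\beta+1$ times. For $\ell<|z|<1$, split the integral by a smooth cutoff at $|\omega|\asymp1/|z|$. The low frequencies contribute $O(|z|^{-\beta-1})$, and so do the high frequencies after $j$ integrations by parts.

As $\int k_\ell^\vartheta=\vartheta(0)$, (3.11) implies
$$|\Psi_\ell^\vartheta(z)-\vartheta(0)\mathbf 1(z\le0)|\lesssim(\ell+|z|)^{-\beta}(1+|z|)^{-d}.$$
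Put $H(x)=\mathbf P(|Y|\ge x)$ and
$$g^*(s)=\sup_{0<h\le1}h^{-1}\mathbf P(|Y-s|\le h),\qquad V(s)=g^*(s)+H(|s|/2)+(1+|s|)^{-2d}.$$
If $|x-s|\le\min(1,\ell)$, then
$$\begin{aligned}\operatorname{Var}\Psi_\ell^\vartheta(Y-x)&\lesssim H(|x|)+\mathbf E\big[(\ell+|Y-s|)^{-2\beta}(1+|Y-s|)^{-2d}\big]\\&\lesssim V(s)\,\ell^{1-2\beta}.\end{aligned}\tag{3.12}$$
For the last step, note first that $H(|x|)\lesssim V(s)$. On $\{|Y-s|\le1\}$, sum over dyadic shells around $s$ and use $2\beta>1$. On the complement, distinguish $|Y|\ge|s|/2$ from $|Y|<|s|/2$.

Now take $t=s-\delta$ and $v=s+\eta$ as in (2.5), and let $Z(\ell)=A_n(v-\ell,v)-\mathbf EA_n(v-\ell,v)$. By (3.9) and (3.10),
$$(\tilde F_n(t)-F(v))_+\le\sup_{\delta+\eta\le\ell\le4}|Z(\ell)|.$$
Both $Z(\ell)$ and $\ell Z'(\ell)$ are centred averages of variables $\Psi_\ell^\vartheta(Y_i-v)$. For $Z$ the function is $\vartheta_0(\omega)=e^{i\omega}\hat\kappa(\omega)$, and for $\ell Z'$ it is $\omega\vartheta_0'(\omega)$. Moreover,
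$$\sup_{\delta+\eta\le\ell\le4}Z(\ell)^2\le Z(4)^2+\int_{\delta+\eta}^4\{Z(\ell)^2+(\ell Z'(\ell))^2\}\frac{d\ell}{\ell}.$$
By (3.12), the expectation of the right side is at most a constant times $n^{-1}V(s)(\delta+\eta)^{1-2\beta}$. For the opposite deviation, fix $u=s-\eta$ in (3.10) and argue in the same way with $\vartheta_0=\hat\kappa$. Hence we have the following.

**Lemma 3.2.** *Under (3.7), $\tilde F_n$ satisfies (2.5) for every $F$ and every $s$ with $V(s)<\infty$, with $b=\beta-1/2$ and $a=C\sqrt{V(s)/n}$.*

## 4. Risk properties of the estimators.

We begin with the estimators of Section 3.1 and work on the logarithmic scale of (2.3). Fix an integer $j$. Suppose there are $\tau,N>0$ such that the following hold for $s\in[j,j+1)$:

- Condition (2.5) holds with $b=1/2$ and $a\lesssim\tau N^{-1/2}$.
- The true survival function at $e^{j-1}$ is $\lesssim\tau$.
- The expectation of the estimated survival function at $e^s$ is $\lesssim\tau$.

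We claim that
$$\int_j^{j+1}\mathbf EL_p(s)\,ds\lesssim\tau\min(1,N^{-\gamma}).\tag{4.1}$$
The quantity $D(s,\delta)$ is at most the sum of the two survival functions at $e^s$. This gives the bound $\tau$, which suffices for $N\le1$. For $p\ge3/2$, Lemma 2.2 gives $\tau N^{-1/2}$. For $p<3/2$ and $N>1$, take $h=N^{-1/3}$ in Lemma 2.2. The increment of the true distribution function over $[s-h,s+h]$ has integral $\lesssim h\tau$ over $[j,j+1)$. We obtain $\tau h^p+\tau N^{-1/2}h^{p-3/2}=2\tau N^{-p/3}$, which proves (4.1).

For the NPMLE, Lemma 3.1 verifies the three conditions with $\tau=S(e^{j-1})$ and $N=n\tau$. Here we use $1-e^{-x}\ge x/3$ for $0\le x\le2$. If $\tau=0$, the left side of (4.1) vanishes. Therefore (2.3) bounds the risk by a constant times $\sum_je^{pj}\psi_n(S(e^{j-1}))$. Since $\psi_n\circ S$ is nonincreasing, this sum is $\lesssim R_n(S)$.

**Proposition 4.1.** *In model (1.1), for every $F$ on $(0,\infty)$, $p\ge1$ and $n\ge1$,*
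$$\mathbf EW_p^p(\hat F_n,F)\lesssim R_n(1-F).$$

For the waiting times, constants may also depend on $q$. The ratio $\zeta=1/(\mu_0\hat c)$ satisfies $\zeta\le B$ and $\|\zeta-1\|_2\le Bn^{-1/2}$. By (3.2) and (3.3), for $u<t<v$,
$$\begin{aligned}(S_0(v)-\hat S_0(t))_+&\le S_0(v)|\zeta-1|+B\xi_-,\\(\hat S_0(t)-S_0(u))_+&\le S_0(u)|\zeta-1|+B\xi_+.\end{aligned}$$
We have $L_p(s)=0$ for $s<-1$. For $s\ge-1$, these inequalities give (2.5) with $b=1/2$ and $a\lesssim n^{-1/2}e^{-(q+1)s/2}$. Also, (3.5) gives $\mathbf E\hat S_0(e^s)\lesssim e^{-qs}$. So (4.1) applies with $\tau=e^{-qj}$ and $N=ne^{(1-q)j}$, and the risk is at most a constant times
$$\sum_{j\ge-1}e^{(p-q)j}\min\{1,(ne^{(1-q)j})^{-\gamma}\}.\tag{4.2}$$
Split this sum where $e^{(q-1)j}=n$. Both parts are geometric sums. With $\gamma_0=(q-p)/(q-1)$, their total is of order
$$r_n=\begin{cases}n^{-\gamma},&\gamma_0>\gamma,\\ n^{-\gamma}\log n,&\gamma_0=\gamma,\\ n^{-\gamma_0},&\gamma_0<\gamma.\end{cases}\tag{4.3}$$

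**Proposition 4.2.** *In model (1.2), for $q>p\ge1$ and $n\ge2$,*
$$\sup_{F_0\in\mathcal W_q}\mathbf EW_p^p(\hat F_0,F_0)\lesssim r_n.$$

Finally we turn to Section 3.2. Put
$$J_p(X)=\int_0^\infty x^{p-1}\sqrt{\mathbf P(|X|\ge x)}\,dx.$$
Then $J_p(Y)\le2^p\{J_p(X)+J_p(\varepsilon)\}$ and $J_p(\varepsilon)<\infty$. Let $\pi_j=\mathbf P(j-1\le Y\le j+2)$. The weak-type inequality for the Hardy–Littlewood maximal function gives
$$|\{s\in[j,j+1]:g^*(s)>x^2\}|\lesssim\min(1,\pi_j/x^2).$$
Integrating over $x>0$, we find $\int_j^{j+1}\sqrt{g^*}\lesssim\sqrt{\pi_j}$. Since $d>p$, it follows that
$$\int(1+|s|)^{p-1}\sqrt{V(s)}\,ds\lesssim1+J_p(X).\tag{4.4}$$

By Lemma 3.2 and (4.4), the second term of (2.4) has expectation $\lesssim(1+J_p(X))n^{-1/2}$. By Lemma 2.2, so does the first term when $p\ge\beta+1/2$. When $p<\beta+1/2$, we use $\int\{F(s+h)-F(s-h)\}ds=2h$ to get
$$\int\mathbf EL_p(s)\,ds\lesssim h^p+(1+J_p(X))\,n^{-1/2}h^{p-\beta-1/2},$$
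and we take $h=n^{-1/(2\beta+1)}$.

**Proposition 4.3.** *Assume (3.7) with $\beta>1/2$. For every $p\ge1$, $n\ge1$ and $F$ on $\mathbb R$,*
$$\mathbf EW_p^p(\check F_n,F)\lesssim(1+J_p(X))\big(n^{-p/(2\beta+1)}+n^{-1/2}\big).$$

*Remark 4.1.* Only (3.8) and the moments of $\varepsilon$ were used. If (3.7) holds with an exponent in $(0,1/2]$, then (3.8) holds for every $\beta>1/2$. For such errors the same estimator therefore has risk $O(n^{-1/2})$ whenever $p>1$ and $J_p(X)<\infty$.

## 5. Lower bounds and minimax rates.

Infima below are over all, possibly randomized, estimators. We use Assouad's lemma [20, Section 2.7] in the following form. Let $F_\theta$ be indexed by finitely many signs $\theta_k$. Suppose that the loss dominates a sum of pseudometrics, where the $k$th depends on $F_\theta$ only through $\theta_k$ and separates the two possibilities by $2\alpha_k$. Suppose also that changing one sign changes the law of one observation by at most $1/(4n)$ in $\chi^2$-divergence. Then the corresponding samples are within total variation $1/2$, and the maximal risk of any estimator is at least $\frac12\sum_k\alpha_k$.

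Such a sum is available when $F$ has gaps. If $F$ gives no mass to disjoint open intervals $I_k$ with midpoints $c_k$, then for every distribution function $F'$,
$$W_p^p(F',F)\ge\sum_k(|I_k|/2)^p\,|F'(c_k)-F(c_k)|.\tag{5.1}$$
Indeed, if $w$ lies strictly between $F(c_k)$ and $F'(c_k)$, the interval between the two $w$-quantiles covers half of $I_k$. Now use superadditivity of $x\mapsto x^p$ and integrate over $w$.

### 5.1. Lifetimes.

Let $T$ be the survival function of a distribution on $(0,\infty)$, and let $\mathcal F(T)$ be the class of distributions on $(0,\infty)$ with $1-F\le T$. For $j\in\mathbb Z$ put $m_j=T(2^{j+1})-T(2^{j+2})$. Any distribution obtained by placing mass $m_j$ in $[2^j,2^{j+1}]$, for each $j$, belongs to $\mathcal F(T)$.

For each $j$ with $m_j>0$, choose an integer $K_j\ge1$ and put $h_j=1/(2K_j)$. Place mass $m_j/2$ at $2^{j+1}$, and mass $m_jh_j/2$ at each point $2^j(1+ih_j)$, $0\le i<2K_j$. Group the latter points into $K_j$ consecutive pairs. For finitely many $j$, give each pair a sign $\theta$. Add $\theta\epsilon_j$ to the mass of its left point and subtract the same amount from its right point, where
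$$\epsilon_j=\min\Big\{\frac{m_jh_j}4,\ \frac1{32}\sqrt{\frac{m_j}{nh_j}}\Big\}.\tag{5.2}$$

Changing the sign of a pair $x<x'$ changes $g$ by a function with squared $L^2$ norm
$$4\epsilon_j^2\,\frac{x'-x}{xx'}\le4\epsilon_j^2\,2^{-j}h_j.$$
This function is supported in $(0,2^{j+1})$, where $g\ge m_j2^{-j-2}$. The $\chi^2$-divergence is therefore at most $16\epsilon_j^2h_j/m_j\le1/(4n)$. Apply Assouad's lemma and (5.1) to the gaps inside the pairs, and then let the finite set of indices increase. The minimax risk is at least a constant times
$$\sum_jK_j(2^jh_j)^p\epsilon_j\asymp\sum_j2^{jp}\min\Big\{m_jh_j^p,\ \sqrt{m_j/n}\;h_j^{p-3/2}\Big\}.$$

Take $K_j=1$ if $p\ge3/2$, and $K_j=\lceil(nm_j)^{1/3}\rceil$ otherwise. The last minimum is then of order $\psi_n(m_j)$. The function $\psi_n$ is concave and vanishes at $0$, so it is subadditive. Hence
$$R_n(T)\lesssim\sum_j2^{jp}\psi_n(T(2^{j+1}))\le\sum_j2^{jp}\sum_{i\ge j}\psi_n(m_i)\lesssim\sum_i2^{ip}\psi_n(m_i).$$

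When $K_j=1$, the $\chi^2$-divergence between the laws of $X$ itself is at most $64\epsilon_j^2/m_j\le1/(4n)$. For $p\ge3/2$ the lower bound thus holds for uncensored data as well. An upper bound for uncensored data follows by censoring them. Together with Proposition 4.1, this proves our first main result.

**Theorem 5.1.** *Let $1\le p<\infty$. There are constants $0<c_p<C_p<\infty$ such that, in model (1.1), for every survival function $T$ on $(0,\infty)$ and every $n\ge1$,*
$$c_pR_n(T)\le\inf_{\hat F}\sup_{F\in\mathcal F(T)}\mathbf EW_p^p(\hat F,F)\le\sup_{F\in\mathcal F(T)}\mathbf EW_p^p(\hat F_n,F)\le C_pR_n(T),$$
*where $\hat F_n$ is the NPMLE. If $p\ge3/2$, the minimax risk based on the uncensored sample $X_1,\dots,X_n$ also lies between $c_pR_n(T)$ and $C_pR_n(T)$.*

*Remark 5.1.* For distributions on $(0,1]$ the order is $n^{-p/3}+n^{-1/2}$. Without censoring, the empirical distribution attains $n^{-1/2}$ on this class for every $p$, since $W_p^p\le W_1$. So $3/2$ is the exact order of the distance at which censoring ceases to affect the rate.

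The theorem also determines the rates on the moment classes $\{\mathbf EX^q\le1\}$, $q>p$. Constants may now depend on $q$. Put $a_j=2^{qj}S(2^j)$, so that $\sum_{j\ge0}a_j\lesssim1$, and let $J=q^{-1}\log_2n$. Then
$$R_n(S)\lesssim n^{-\gamma}+n^{-\gamma}\sum_{0\le j\le J}2^{j\{p-q(1-\gamma)\}}a_j^{1-\gamma}+\sum_{j>J}2^{j(p-q)}a_j.$$
If $1-p/q\ne\gamma$, this is $\lesssim n^{-\gamma}+n^{-(1-p/q)}$. If $1-p/q=\gamma$, Hölder's inequality bounds it by a constant times $(n^{-1}\log n)^\gamma$.

For the reverse inequalities, note that $\mathcal F(T)$ lies in the moment class whenever $T$ has $q$th moment at most one. We use three choices of $T$.

- The unit mass at $1$ gives $R_n(T)\asymp n^{-\gamma}$.
- Mass $1/n$ at $(n/2)^{1/q}$, with the remaining mass at $2^{-1/q}$, gives $R_n(T)\gtrsim n^{-(1-p/q)}$.
- If $1-p/q=\gamma$, take $T(x)=\min\{1,x^{-q}/(2\log n)\}$ for $x<n^{1/(2q)}$, and $T(x)=0$ beyond. For large $n$ its $q$th moment is at most one. Integration over $[1,n^{1/(2q)})$ gives $R_n(T)\gtrsim(n^{-1}\log n)^\gamma$.

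**Corollary 5.2.** *In model (1.1), let $q>p\ge1$. As $n\to\infty$, the minimax value of $\mathbf EW_p^p$ over $\{F:\mathbf EX^q\le1\}$ is of order*
$$n^{-\gamma}\ \text{ if }1-\tfrac pq>\gamma,\qquad\Big(\frac{\log n}n\Big)^{\gamma}\ \text{ if }1-\tfrac pq=\gamma,\qquad n^{-(1-p/q)}\ \text{ if }1-\tfrac pq<\gamma.$$
*The NPMLE attains this order in each case.*

### 5.2. Waiting times.

We apply the same construction to $F_0$, with $m_j=2^{-qj-1}$ for $j\ge0$ and the remaining mass at $1$. The resulting distributions belong to $\mathcal W_q$. To keep the mean fixed, take $h_j=1/(3K_j)$ and group the $3K_j$ equally spaced points into consecutive triples. Perturb the masses of each triple by $\theta\epsilon_j(1,-2,1)$, with $n$ replaced by $n2^j$ in (5.2).

Changing a sign alters $S_0$ by $2\epsilon_j$ on two intervals of length $2^jh_j$, and $S_0\ge m_j/2$ on these intervals. By (1.2), the $\chi^2$-divergence is at most $16\epsilon_j^22^jh_j/m_j\le1/(4n)$. Apply (5.1) to the first gap of each triple, and choose $K_j$ as before with $n2^j$ in place of $n$. This gives a lower bound of order
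$$\sum_{j\ge0}2^{jp}\,m_j\min\{1,(n2^jm_j)^{-\gamma}\}\asymp r_n,$$
by the calculation that followed (4.2).

For comparison, suppose that $n$ independent waiting times are observed directly. Take the unit mass at $1$, and the distribution obtained from it by moving mass $1/(2n)$ to $2(2n)^{1/q}$. Both belong to $\mathcal W_q$, and the two samples are within total variation $1/2$. By (5.1), every estimator has maximal risk $\gtrsim n^{-(1-p/q)}$.

**Theorem 5.3.** *Let $q>p\ge1$ and $n\ge2$. From $n$ independent forward recurrence times with density (1.2),*
$$\inf_{\hat F}\sup_{F_0\in\mathcal W_q}\mathbf EW_p^p(\hat F,F_0)\asymp r_n,$$
*where $r_n$ is given by (4.3) and the constants depend on $p$ and $q$. The estimator (3.6) attains this order. From $n$ independent complete waiting times, the minimax risk is at least of order $n^{-(1-p/q)}$, which is of strictly larger order than $r_n$ when $1-p/q<\gamma$.*

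For example, with $p=2$ and $q=7/2$, recurrence times give $n^{-1/2}$, whereas complete waiting times give at best $n^{-3/7}$. The length bias supplies more observations in the tail, and this outweighs the censoring.

### 5.3. General errors.

Fix $A>0$ and consider the class $\{F:J_p(X)\le A\}$. Constants may now depend on $A$. Lower bounds of the following orders are in [9]. We include a proof under our assumptions, along the lines of [12].

For the term $n^{-1/2}$, put masses $\frac12\pm cn^{-1/2}$ at $0$ and $\frac12\mp cn^{-1/2}$ at $\sigma$, with $c$ and $\sigma$ small. The two samples are within total variation $1/2$ even without error. Then (5.1) gives the bound.

For the other term it suffices to bound $\mathbf EW_1$ from below, since $\mathbf EW_p^p\ge(\mathbf EW_1)^p$. Choose an integer $m>p+1/2$ and a density $f_*(x)\propto(1+x^2/\sigma^2)^{-m}$, with $\sigma$ so small that its $J_p$-value is at most $A/2$. Let $\lambda=\kappa^{(L)}$ for an integer $L\ge m+\beta$, let $h=n^{-1/(2\beta+1)}$, and put
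$$f_\theta(x)=f_*(x)+c\sum_{0\le k<\lfloor1/h\rfloor}\theta_k\,\lambda(x/h-k).$$
For small $c$ we have $f_*/2\le f_\theta\le2f_*$. These densities then belong to the class, and the corresponding densities of $Y$ are $\gtrsim(1+y^2)^{-m}$. By Plancherel's theorem and (3.7), changing one sign gives a $\chi^2$-divergence of at most a constant times
$$c^2\sum_{j\le m}\int\Big|\frac{d^j}{d\omega^j}\{h\hat\lambda(h\omega)\varphi(-\omega)\}\Big|^2d\omega\lesssim c^2h^{2\beta+1}\sum_{j\le m}\int|\hat\lambda^{(j)}(x)|^2|x|^{-2\beta}dx.$$
The last integrals are finite, because $\hat\lambda$ is a Schwartz function with a zero of order $L$ at the origin. For small $c$ the divergence is therefore at most $1/(4n)$.

On the $k$th interval of length $h$, the distribution function $F_\theta$ depends only on $\theta_k$. Its two possible values are at $L^1$ distance of order $h^2$ there. Since $W_1(F',F)=\int|F'-F|$, Assouad's lemma gives a maximal $W_1$ risk $\gtrsim h$. With Proposition 4.3 we obtain the last main result.

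**Theorem 5.4.** *Let $Y=X+\varepsilon$ on $\mathbb R$, where $\varepsilon$ is independent of $X$ and has a known law satisfying (3.7) with $\beta>1/2$. For every $1\le p<\infty$ and $A>0$,*
$$\inf_{\hat F}\ \sup_{F:\,J_p(X)\le A}\mathbf EW_p^p(\hat F,F)\asymp n^{-p/(2\beta+1)}+n^{-1/2},$$
*with constants independent of $n$. The estimator $\check F_n$, which depends on neither $p$ nor $A$, attains this order.*

*Remark 5.2.* For these errors, the upper bound in (1.4) is too large by a power of $n$ for every $p>1$. With Laplace errors, for instance, the minimax order of $\mathbf EW_2^2$ is $n^{-2/5}$ rather than $n^{-2/7}$. It is $n^{-1/2}$ for $\mathbf EW_p^p$ as soon as $p\ge5/2$.

## 6. Final Remarks.

The results determine minimax orders, but not sharp constants. They concern the distribution, and do not address the mean integrated square error of the density studied in [1].

One open question is whether maximum likelihood attains the order in Theorem 5.4. We have shown optimality of the NPMLE only for uniform multiplicative errors, where it has an explicit description. It would also be useful to relax (3.7), which excludes errors with heavy tails or with zeros in the characteristic function.

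A second question concerns several dimensions. The max–min construction and Lemma 2.2 both rely on the ordering of the line. We do not know whether a logarithmic factor appears at the corresponding critical exponent for random vectors.
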